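# Characteristic Kernels on Commutative Association Schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

On a locally compact Abelian group, a continuous real-valued shift-invariant kernel is characteristic exactly when its spectrum contains every nontrivial frequency. We determine when this criterion holds on commutative association schemes with finite valencies. These are countable sets that carry a commutative Fourier analysis but need not carry any transitive group action. The criterion holds if and only if the scheme is amenable. On a non-amenable scheme, no condition of the form "the spectrum contains a fixed set" describes the characteristic kernels. The proof rests on a structure theorem for finitely generated commutative schemes with finite valencies. Every such scheme has a Satake transform into the Laurent polynomials in some number $d$ of variables, and it is either non-amenable or has volume growth of order $r^d$.

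## 1 Introduction

A bounded positive definite kernel sends each probability to its mean in a reproducing kernel Hilbert space. The kernel is *characteristic* if this map is injective, so that the distance between means can detect any difference between distributions.

For continuous real-valued shift-invariant kernels, the property can be read from the support of the spectral measure. This was proved on $\mathbb{R}^n$ in [13], and on locally compact Abelian groups by Fukumizu, Sriperumbudur, Gretton and Schölkopf [6, Theorem 8]. Related criteria are known on compact spaces [11, 14]. On symmetric spaces of non-compact type, analyticity of the spherical transform makes nonzero integrable invariant $C_0$ kernels automatically universal [11].

The paper [6] closes by asking how far its results extend to other algebraic structures with a Bochner theorem. We answer this for *commutative association schemes with finite valencies* [16]. Their axioms retain the operations available for shift-invariant kernels, namely products, transposes and a commutative convolution, and discard the group. Examples are countable Abelian groups, discrete homogeneous spaces of Gelfand pairs, distance-regular graphs and regular affine buildings.

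We show that on such a scheme the support criterion for real-valued kernels is equivalent to amenability, and also to polynomial growth (Theorem 9). The difficulty is that the axioms only count triangles, while the criterion depends on the geometry at infinity. Our main tool, Theorem 3, recovers that geometry for finitely generated schemes. It produces a lattice $\mathbb{Z}^d$, a formula for the spherical functions outside the zero set of one element of the convolution algebra, and a positive character $\delta$ of the lattice. If $\delta$ is trivial, balls grow like $r^d$. Otherwise the scheme is non-amenable, and Fourier transforms continue analytically in the direction of $\delta$. Thus neither intermediate growth nor amenable exponential growth can occur.

The closest structural results we know require further hypotheses. Ivanov [7] determined the infinite distance-regular graphs of finite valency. The Satake transform was constructed for $p$-adic groups in [12], and its analogue for regular affine buildings in [9]. For general Gelfand pairs, Monod [8] used the group action to obtain a one-parameter analytic family of spherical functions. To our knowledge, neither the transform nor the growth alternative was known for general commutative schemes.

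Section 2 reviews schemes and Bochner's theorem. Section 3 proves the structure theorem. Section 4 applies it to characteristic kernels and gives examples.

## 2 Preliminaries: Association schemes and stationary kernels

Let $X$ be a countable set and $\tau:X\times X\to\mathcal T$ a surjection. We call $\tau(u,v)$ the *type* of $(u,v)$. Throughout, a *scheme* is such a structure with the following properties.

1. There is a type $e$ such that $\tau(u,v)=e$ if and only if $u=v$.
2. There is an involution $x\mapsto x^*$ of $\mathcal T$ with $\tau(v,u)=\tau(u,v)^*$.
3. The *intersection number* $p_{xy}^z=\#\{w:\tau(u,w)=x,\ \tau(w,v)=y\}$ is finite and depends on $(u,v)$ only through $z=\tau(u,v)$.
4. $p_{xy}^z=p_{yx}^z$.

By property 3, a triangle of types that occurs once can be completed on every pair of points realizing one of its sides. We use this without further comment. Put $xy=\{z:p_{xy}^z>0\}$. This product extends by unions to a commutative and associative product of sets of types.

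The sphere $R_x(u)=\{v:\tau(u,v)=x\}$ has finite size $n_x=p^e_{xx^*}=n_{x^*}$, the *valency* of $x$. Let $M_x$ be the matrix whose row $u$ is the uniform distribution on $R_x(u)$. Then $M_x^*=M_{x^*}$ and

$$M_xM_y=M_yM_x=\sum_z\kappa_{xy}^zM_z, \tag{1}$$

where $\kappa_{xy}^z=p_{xy}^zn_z/(n_xn_y)$ is a probability in $z$ with support $xy$. If $\tau(u,v)=y$ and $v'$ is uniform on $R_x(v)$, then $\tau(u,v')$ has this law.

Let $\mathcal A$ be the complex span of the $M_x$, and fix a point $o\in X$. An element of $\mathcal A$ is determined by its row $o$. The $\ell^1$ norm of that row is an algebra norm $\|\cdot\|_1$, with completion $\mathcal A^1$. We write $\|\cdot\|$ for the operator norm on $\ell^2(X)$.

A *window* is a finite set $S\subset\mathcal T$ with $e\in S=S^*$. Put
$$M_S=|S|^{-1}\sum_{s\in S}M_s,\qquad \operatorname{vol}_S(r)=\sum_{x\in S^r}n_x .$$
The scheme is *generated* by $S$ if $\mathcal T=\bigcup_rS^r$. It has *polynomial growth* if, for each window $S$, the function $\operatorname{vol}_S$ is bounded by a polynomial. It is *amenable* if, for each window $S$ and each $\varepsilon>0$, some finite nonempty $Y\subset X$ satisfies
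$$\Big|\bigcup_{u\in Y,\,s\in S}R_s(u)\Big|\le(1+\varepsilon)|Y|.$$
Taking balls for $Y$ shows that polynomial growth implies amenability. Applying $M_S$ to the indicator of the above union shows that amenability implies $\|M_S\|=1$.

A positive definite kernel is *stationary* if $k(u,v)=\phi(\tau(u,v))$. For $\mu\in\ell^1(X)$ put
$$\mathcal E_\mu(\phi)=\sum_{u,v}\overline{\mu(u)}\mu(v)\,\phi(\tau(u,v)).$$
The kernel is characteristic if and only if $\mathcal E_\mu(\phi)>0$ for every nonzero real $\mu\in\ell^1(X)$ with sum zero.

Let $\Sigma$ be the compact metrizable space of unital $*$-homomorphisms $\chi:\mathcal A^1\to\mathbb C$. We regard them as *spherical functions* by writing $\chi(x)=\chi(M_x)$. The constant function $\mathbf 1$ belongs to $\Sigma$. The next lemma collects standard facts; see [3, Section 4.1] and [16].

**Lemma 1.** *For every stationary kernel there is a unique finite non-negative measure $\Lambda$ on $\Sigma$ with $\phi(x)=\int\chi(x)\,d\Lambda(\chi)$. For $\mu\in\ell^1(X)$, the continuous function $\chi\mapsto\mathcal E_\mu(\chi)$ is non-negative on $\operatorname{supp}\Lambda$. Hence $\mathcal E_\mu(\phi)=0$ if and only if $\mathcal E_\mu$ vanishes on $\operatorname{supp}\Lambda$.*

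*Proof.* Extend $M_x\mapsto\phi(x)$ to a bounded functional on $\mathcal A^1$. By (1), its value at $A^*A$ is $\mathcal E_{A(o,\cdot)}(\phi)\ge0$. The Bochner–Raikov theorem represents each positive functional on a commutative unital Banach $*$-algebra by a unique measure on its Hermitian characters. This gives $\Lambda$.

Since $\sum_{v'}A(v,v')\chi(\tau(u,v'))=\chi(A)\chi(\tau(u,v))$, we have

$$\mathcal E_{\mu A}(\chi)=|\chi(A)|^2\,\mathcal E_\mu(\chi),\qquad \mathcal E_{A(o,\cdot)}(\chi)=|\chi(A)|^2\qquad(A\in\mathcal A^1). \tag{2}$$

Thus $\int|\chi(A)|^2\mathcal E_\mu(\chi)\,d\Lambda(\chi)\ge0$ for all $A$. The Stone–Weierstrass theorem gives the asserted non-negativity. $\square$

We call $\Lambda$ the *spectral measure* and its support the *spectrum*. The kernel is real-valued exactly when $\Lambda$ is invariant under $\chi\mapsto\bar\chi$.

Let $\pi$ be the spectral measure of the identity matrix, and put $\Sigma_r=\operatorname{supp}\pi$. The state $A\mapsto A(o,o)$ is faithful on the operator norm closure of $\mathcal A$, so $\Sigma_r$ is the character space of that $C^*$-algebra. By Lemma 1, every finite non-negative measure on $\Sigma_r\cup\{\mathbf 1\}$ defines a stationary kernel.

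**Proposition 2.** *If $\operatorname{supp}\Lambda\supset\Sigma_r\setminus\{\mathbf 1\}$, then the kernel is characteristic.*

*Proof.* Suppose $\mu$ has sum zero and $\mathcal E_\mu(\phi)=0$. Then $\mathcal E_\mu$ vanishes at $\mathbf 1$ and on $\operatorname{supp}\Lambda$. Hence $\|\mu\|_2^2=\int\mathcal E_\mu\,d\pi=0$. $\square$

## 3 Fourier analysis on finitely generated schemes

In this section $X$ is generated by a window $S$. For $\omega\in(\mathbb C^\times)^d$ and $b\in\mathbb Z^d$ we write $\omega^b=\prod_i\omega_i^{b_i}$. The unit torus is denoted by $\mathbb T^d$.

**Theorem 3.** *There are an integer $0\le d\le\operatorname{vol}_S(1)$, a homomorphism $\delta:\mathbb Z^d\to(0,\infty)$, and finitely supported probabilities $\sigma_x$ on $\mathbb Z^d$ with*

$$\sigma_x(b)=\delta(b)\,\sigma_{x^*}(-b), \tag{3}$$

*such that*
$$\Phi(M_x)(\omega)=\sum_b\sigma_x(b)\,\delta(b)^{-1/2}\,\omega^b$$
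*defines a unital algebra homomorphism from $\mathcal A$ into the Laurent polynomials. With $\chi_\omega(A)=\Phi(A)(\omega)$, the following hold.*

*(a) $\chi_\omega\in\Sigma_r$ for every $\omega\in\mathbb T^d$.*

*(b) If $\delta\equiv1$, then $C^{-1}r^d\le\operatorname{vol}_S(r)\le Cr^d$ for some $C$ and all $r\ge1$. Otherwise $\|M_S\|=\Phi(M_S)(1,\dots,1)<1$.*

*(c) There is a real matrix $\Delta\in\mathcal A$ with $\Phi(\Delta)\ne0$ such that every algebra homomorphism $\chi:\mathcal A\to\mathbb C$ with $\chi(\Delta)\neq0$ equals $\chi_\omega$ for at least one and at most finitely many $\omega\in(\mathbb C^\times)^d$. If such a $\chi$ lies in $\Sigma_r$, then $\omega$ can be taken in $\mathbb T^d$.*

We first construct a vector-valued distance on $X$. We then show that, far from a base point, suitable unions of spheres fit together like the points of $\mathbb Z^d$.

### 3.1 Heights

A *height* is a map $\ell$ from $\mathcal T$ to a totally ordered Abelian group such that
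$$\max_{z\in xy}\ell(z)=\ell(x)+\ell(y)\qquad(x,y\in\mathcal T).$$
All products of ordered groups, including $\mathbb Z^d$, are ordered lexicographically. Ordered vector labels for types occur as a hypothesis in the theory of multivariate $P$-polynomial schemes [1]. Here they have to be constructed.

Write $\ell(u,v)=\ell(\tau(u,v))$. Then $\ell(u,v)\le\ell(u,w)+\ell(w,v)$, and we call $(u,w,v)$ *tight* if equality holds. Put
$$x\circ y=\{z\in xy:\ell(z)=\ell(x)+\ell(y)\}\ne\emptyset .$$
Extended by unions, $\circ$ is commutative and associative, with unit $e$. We say that $z$ *descends* from $y$ if $z\in t\circ y$ for some $t$. This relation is transitive. By commutativity, an element of $x\circ y$ descends from both factors. Any finitely many types therefore have a common descendant.

Put $D_u(v,v')=\ell(u,v')-\ell(u,v)$. For $\tau(u,v)=y$, let $m_x(y)$ be the list of the $n_x$ values $D_u(v,v')$, $v'\in R_x(v)$, in decreasing order. It depends only on $x$ and $y$, and its first entry is $\ell(x)$. Lists are compared entrywise.

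A type $y$ is *$x$-stable* if $m_x(y)\le m_x(y')$ for all $y'$. It is *stable* if it is $s$-stable for all $s\in S$. The height is *stable* if it has a stable type. Part (i) below is modelled on the monotonicity of the intersection numbers of a distance-regular graph [4].

**Lemma 4.** *(i) If $z\in ty$ and $\varepsilon=\ell(t)+\ell(y)-\ell(z)$, then $m_x(z)\le m_x(y)+\varepsilon$. In particular, $x$-stability passes to descendants.*

*(ii) If $(u,w,v)$ is tight and $\tau(w,v)$ is $x$-stable, then $(u,w,v')$ is tight for every $v'\in R_x(v)$. Thus $(t\circ y)x\subset t\circ(yx)$ when $y$ is $x$-stable.*

*(iii) If all types in $yS^r$ are stable, then $y$ is $x$-stable for every $x\in S^r$. If the height is stable, such a $y$ exists for every $r$.*

*Proof.* (i) Choose $u,w,v$ with $\tau(u,w)=t$, $\tau(w,v)=y$ and $\tau(u,v)=z$. The inequality $\ell(u,v')\le\ell(t)+\ell(w,v')$ reads $D_u(v,v')\le D_w(v,v')+\varepsilon$.

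(ii) Here $D_u(v,v')\le D_w(v,v')$ on $R_x(v)$, and the two sorted lists coincide. Hence equality holds for each $v'$, which is the required tightness.

(iii) Let $z\in t\circ y$, and choose $u,w,v$ as in (i). Applying (ii) along paths with steps in $S$ shows that $(u,w,v')$ is tight whenever $\tau(v,v')\in S^{r+1}$. Therefore $m_x(z)=m_x(y)$ for $x\in S^r$. Any $y'$ has a descendant in common with $y$, so (i) gives $m_x(y)\le m_x(y')$.

The same tightness shows that all types in $zS^{r+1}$ descend from $t$. Taking $t$ stable proves the second claim by induction on $r$. $\square$

The lists decrease along descendants. The next lemma bounds them from below by traversing an edge backwards. A superscript indicates which height is used.

**Lemma 5.** *Let $H$ be a totally ordered Abelian group, and let $L=(\ell,\ell')$ be a height with values in $\mathbb Z^d\times H$ such that $\ell$ is stable. For each $x$ there are a type $y_0$ and a list $g$, having the same $\mathbb Z^d$-components as $m_x^L(y_0)$, such that*
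$$g\le m_x^L(y)\le m_x^L(y_0)$$
*for every $L$-descendant $y$ of $y_0$.*

*Proof.* By Lemma 4(iii), choose $y_0$ to be $x$-stable and $t$ to be $x^*$-stable, both for $\ell$. Let $y$ be an $L$-descendant of $y_0$. The upper bound is Lemma 4(i). Since $y$ is also an $\ell$-descendant of $y_0$, it is $x$-stable for $\ell$. Hence $m^L_x(y)$ and $m^L_x(y_0)$ have the same $\mathbb Z^d$-components.

Let $\alpha=D^L_w(v,v')$ be an entry of $m_x^L(y)$, where $\tau(w,v)=y$ and $v'\in R_x(v)$. Choose $u$ with $\tau(u,w)=t$ such that $(u,w,v)$ is $L$-tight. Put $z=\tau(u,v')$ and
$$\varepsilon=L(t)+L(w,v')-L(z)=\alpha-D^L_u(v,v').$$
By Lemma 4(ii) for $\ell$, the $\mathbb Z^d$-component of $\varepsilon$ is zero. Thus $z$ is an $\ell$-descendant of $t$, and the lists $m^L_{x^*}(z)$ and $m^L_{x^*}(t)$ have the same $\mathbb Z^d$-components. Commutativity gives $z\in\tau(w,v')\,t$, so by Lemma 4(i),
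$$m^L_{x^*}(z)\le m^L_{x^*}(t)+\varepsilon .$$

One entry on the left is $D_u^L(v',v)=\varepsilon-\alpha$. Let $\beta$ be the corresponding entry of $m^L_{x^*}(t)$. Then $\alpha\ge-\beta$, and the two sides have equal $\mathbb Z^d$-components. The possible values of $\beta$ form a finite set independent of $y$. For each entry of $g$, take the least $-\beta$ with the required $\mathbb Z^d$-component. $\square$

**Proposition 6.** *Let $L=(\ell,\ell')$ be a height with values in $\mathbb Z^d\times\mathbb R$ such that $\ell$ is stable. Then the entrywise infimum $m_x=\inf_y m^L_x(y)$ exists. The law $\sigma_x$ of a uniformly chosen entry of $m_x$ satisfies*

$$\max\operatorname{supp}\sigma_x=L(x),\qquad \sigma_x*\sigma_{x'}=\sum_z\kappa_{xx'}^z\sigma_z . \tag{4}$$

*If $\ell'$ is integer-valued, then the infima are attained and $L$ is stable.*

*Proof.* On the descendants of the type $y_0$ of Lemma 5, the lists form a decreasing net with constant $\mathbb Z^d$-components and bounded real components. Its limit is a lower bound for all the lists, because common descendants exist. This limit is $m_x$, and its first entry is $L(x)$. In the integer case the net is eventually constant. A common descendant of $s$-stable types, one for each $s\in S$, is then stable.

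It remains to prove the convolution formula. Identify $\eta>0$ with $(0,\eta)$, and call $y$ *$\eta$-close for $x$* if $m^L_x(y)\le m_x+\eta$. This property passes to descendants. Choose $t$ to be $\eta$-close for $x'$, and $y$ to be $\eta$-close for $x$ and for all $z\in xx'$. Take a tight triple $(u,w,v)$ with $\tau(u,w)=t$ and $\tau(w,v)=y$.

The defects $D_w(v,v')-D_u(v,v')$, for $v'\in R_x(v)$, are non-negative and have sum at most $n_x\eta$. Lemma 4(i), applied to $\tau(u,v')\in\tau(w,v')\,t$, shows that each $\tau(u,v')$ is $(n_x+1)\eta$-close for $x'$.

Draw $v'$ uniformly from $R_x(v)$, and then $v''$ uniformly from $R_{x'}(v')$. As $\eta\to0$, the law of
$$D_u(v,v'')=D_u(v,v')+D_u(v',v'')$$
converges weakly to $\sigma_x*\sigma_{x'}$. By (1), the law of $v''$ is the mixture of the uniform laws on the spheres $R_z(v)$ with weights $\kappa_{xx'}^z$. The limit therefore also equals $\sum_z\kappa_{xx'}^z\sigma_z$. $\square$

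### 3.2 Existence of a complete height

A finite nonempty set of types is *homogeneous* if $\ell$ is constant on it. We call $\ell$ *complete* if, for any homogeneous sets $K,K'$ of equal height, there is a homogeneous $F$ with $K\circ F=K'\circ F$.

**Proposition 7.** *For some $d\le\operatorname{vol}_S(1)$, there is a stable and complete height whose values generate a subgroup of rank $d$ in $\mathbb Z^d$.*

*Proof.* Start with the zero height and $d=0$. Suppose $\ell$ is stable, has values of rank $d$ in $\mathbb Z^d$, and is not complete. We construct a stable height with values of rank $d+1$ in $\mathbb Z^{d+1}$. This suffices: by (4), the values of such a height lie in the group generated by the supports of its measures $\sigma_s$, $s\in S$, so the rank cannot exceed $\operatorname{vol}_S(1)$.

*Step 1: an ordered refinement.* Let $\mathcal G$ be the Grothendieck group of the monoid of homogeneous sets under $\circ$. Let $\mathcal G_0$ be the kernel of the homomorphism $\mathcal G\to\mathbb Z^d$ induced by $\ell$. Incompleteness means $\mathcal G_0\neq0$.

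Any two elements of $\mathcal G_0$ can be written as $[K]-[F]$ and $[K']-[F]$, with $K,K',F$ of equal height. Define their join to be $[K\cup K']-[F]$. Since $\circ$ distributes over unions, the join is well defined and invariant under translation. It makes $\mathcal G_0$ a lattice-ordered Abelian group.

Every such group is a subdirect product of totally ordered groups [2, Chapter XIII]. Hence there is a join-preserving homomorphism $h$ from $\mathcal G_0$ onto a totally ordered group $H\ne0$. The quotient $\mathcal G/\mathcal G_0$ is free, so $h$ extends to a group homomorphism on $\mathcal G$.

Put $\ell'(y)=h([\{y\}])$. Then $h([K])=\max_K\ell'$ for homogeneous $K$. Taking $K=x\circ y$ shows that $L=(\ell,\ell')$ is a height. Moreover,

$$\text{every element of }H\text{ equals }\ell'(z)-\ell'(z')\text{ for some }z,z'\text{ with }\ell(z)=\ell(z'). \tag{5}$$

*Step 2: a real refinement.* Apply Lemma 5 to each $s\in S$. The finitely many entries of the differences $m^L_s(y_0)-g$ belong to $H$. Let $H_0$ be the convex subgroup they generate, and let $L_0=(\ell,\ell'\bmod H_0)$.

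The list $m_s^{L_0}$ is constant on the $L$-descendants of the corresponding $y_0$. Since every type has an $L$-descendant in common with $y_0$, that type $y_0$ is $s$-stable for $L_0$. Hence $L_0$ is stable.

Given $x\in S^r$, choose $y$ such that all of $yS^r$ is $L_0$-stable. Choose $z\in yx$ with $L_0(z)=L_0(y)+L_0(x)$. Following a path of $r$ steps from $y$ to $z$ expresses $L_0(x)$ as a sum of $r$ entries of the finitely many minimal lists for $s\in S$. Thus the values of $L_0$ generate a finitely generated group. By (5), $H/H_0$ is finitely generated.

It follows that $H$ is generated, as a convex subgroup, by finitely many elements, and hence by one. It therefore has a largest proper convex subgroup $H_1$. The quotient $H/H_1$ is Archimedean, so it embeds in $\mathbb R$ by Hölder's theorem. Passing to this quotient, we may assume that $\ell'$ is real-valued. By (5), there are types $z,z'$ with $\ell(z)=\ell(z')$ and $\ell'(z)\ne\ell'(z')$.

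*Step 3: an integer refinement.* Let $\sigma_x$ be given by Proposition 6 for $(\ell,\ell')$. By (4), the real components of all their atoms lie in one finitely generated subgroup $G\subset\mathbb R$. This group is free. Its inclusion in $\mathbb R$ can therefore be approximated, on any finite set, by homomorphisms $j:G\to\mathbb Q$.

Push each $\sigma_x$ forward by $\mathrm{id}\times j$ and take the maximum of the support. The convolution formula shows that this is a height $(\ell,\ell'')$. If $j$ is close enough to the inclusion on the real components of the atoms of $\sigma_z$ and $\sigma_{z'}$, then $\ell''(z)\ne\ell''(z')$.

Clearing a common denominator makes $\ell''$ integer-valued. The values of $(\ell,\ell'')$ have rank $d+1$, and this height is stable by Proposition 6. $\square$

### 3.3 A cone of spheres

Fix a height $\ell$ as in Proposition 7, and identify the group generated by its values with $\mathbb Z^d$, keeping the induced order. Let $\sigma_x$ be its measures, which satisfy (4). When $d=0$ they are the unit mass.

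Put $B=\bigcup_{s\in S}\operatorname{supp}\sigma_s$, and let $B_r$ be the set of sums of $r$ elements of $B$. Then $0\in B$, and $\operatorname{supp}\sigma_x\subset B_r$ for $x\in S^r$. In particular, $B$ generates $\mathbb Z^d$.

Choose $y$ such that all types in $yS$ are stable, and put $c=\ell(y)$. Then $\ell(yS)=c+B$. Also $B=-B$, because $z\in ys$ implies $y\in zs^*$. Let $\mathcal C$ be the additive monoid generated by $c+B$.

Equality of total height is a congruence on the free commutative monoid over the finite set $yS$. Every congruence on such a monoid is finitely generated, by Rédei's theorem [10]. Apply completeness to each generating relation, and let $F$ be the $\circ$-product of the resulting sets. Then
$$F_a=z_1\circ\cdots\circ z_n\circ F,\qquad z_i\in yS,\quad\sum_i\ell(z_i)=a,$$
depends only on $a\in\mathcal C$. It is homogeneous of height $a+\ell(F)$. Put
$$V_a=\{v:\tau(o,v)\in F_a\},\qquad N_a=|V_a|.$$
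The sets $V_a$ are finite, nonempty and pairwise disjoint.

Call $a$ *$r$-deep* if $a+B_r\subset c+\mathcal C$. Since $(n-1)c+B_{n-1}\subset\mathcal C$, every point of $nc+\mathcal C$ is $(n-1)$-deep.

**Lemma 8.** *Let $x\in S^r$, let $a$ be $r$-deep, and let $v\in V_a$. A uniform point of $R_x(v)$ lies in $V_{a+b}$ with probability $\sigma_x(b)$, for every $b\in B_r$.*

*Proof.* For any $a'\in c+\mathcal C$, the set $F_{a'}=F_{a'-c}\circ y$ consists of stable types. By Lemma 4(ii),
$$F_{a'}S\subset F_{a'-c}\circ(yS)=\bigcup_{b\in B}F_{a'+b}.$$
Iterating gives $F_aS^r\subset\bigcup_{b\in B_r}F_{a+b}$, and all these types are stable. By Lemma 4(iii), $\tau(o,v)$ is $x$-stable. Thus $D_o(v,v')$ has law $\sigma_x$ when $v'$ is uniform on $R_x(v)$. This increment identifies the set $V_{a+b}$ that contains $v'$. $\square$

Let $r\ge1$, $x\in S^r$ and $b\in B_r$, and let $a$ be $2r$-deep. Counting the pairs of type $x$ in $V_a\times V_{a+b}$ in two ways gives
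$$N_a\,\sigma_x(b)=N_{a+b}\,\sigma_{x^*}(-b).$$
For $b\in B$, the ratio $N_{a+b}/N_a$ is therefore the same for all $2$-deep $a$. By telescoping, for each $b\in B_r$ this ratio has a common value $\delta(b)$ for all $(r+1)$-deep $a$. Arbitrarily deep points exist, so $\delta$ is a well-defined homomorphism on $\mathbb Z^d$, and (3) holds. By (4), the map $\Phi$ of Theorem 3 is a unital algebra homomorphism.

Let $E_a\in\mathcal A$ have entry $N_a^{-1/2}$ at pairs whose type lies in $F_a$, and zero elsewhere. The rows $E_a(o,\cdot)$ are orthonormal. For $a$ that is $2r$-deep, the row $o$ of $E_aM_x$ is supported on $\bigcup_{b\in B_r}V_{a+b}$. By Lemma 8, its value on $V_{a+b}$ is
$$N_a^{-1/2}\sigma_{x^*}(-b)=N_{a+b}^{-1/2}\,\sigma_x(b)\,\delta(b)^{-1/2}.$$
Write $\Phi(A)_b$ for the coefficient of $\omega^b$. We conclude that, for each $A\in\mathcal A$ and all sufficiently deep $a$,

$$E_aA=\sum_b\Phi(A)_b\,E_{a+b}. \tag{6}$$

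### 3.4 Proof of Theorem 3

*(a)* Any finitely supported sequence $f$ on $\mathbb Z^d$ can be translated so that its support is as deep as required. Orthonormality and (6) then give $\|f*\Phi(A)\|_2\le\|A\|\,\|f\|_2$, where we convolve with the coefficients of $\Phi(A)$. Hence $|\chi_\omega(A)|\le\|A\|$ for $\omega\in\mathbb T^d$, and $\chi_\omega\in\Sigma_r$.

*(b)* Suppose $\delta\equiv1$. Then $N_{nc}$ has a constant value $N$ for large $n$. Given $r$, take $n$ large and $v\in V_{nc}$. By Lemma 8, the ball $\{v':\tau(v,v')\in S^r\}$ meets each $V_{nc+b}$ with $b\in B_r$, and is contained in their union. Each of these sets has $N$ points. Therefore
$$|B_r|\le\operatorname{vol}_S(r)\le N|B_r|.$$
The set $B_r$ is a word ball in $\mathbb Z^d$, so its size has order $r^d$.

Suppose $\delta\not\equiv1$. By (3) and the Cauchy–Schwarz inequality,
$$\Phi(M_s)(1,\dots,1)=\sum_b\sqrt{\sigma_s(b)\,\sigma_{s^*}(-b)}\le1,$$
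with strict inequality for some $s\in S$. Thus $\lambda=\Phi(M_S)(1,\dots,1)<1$. The function $v\mapsto\chi_{(1,\dots,1)}(\tau(o,v))$ is a positive eigenfunction of the symmetric non-negative matrix $M_S$, with eigenvalue $\lambda$. The Schur test gives $\|M_S\|\le\lambda$, and (a) gives equality.

*(c)* The leading exponent of $\Phi(M_x)$ is $\ell(x)$. Types with $d$ linearly independent heights therefore give $d$ algebraically independent Laurent polynomials. Hence $\mathbb C(\omega)$ is algebraic over the fraction field $\mathbb K$ of $\Phi(\mathcal A)$.

The finite set $2c+B$ generates $\mathbb Z^d$, and for $\gamma\in2c+B$ the point $n\gamma$ is $(n-1)$-deep. Fix such a $\gamma$. Let $m$ be the degree of $\omega^\gamma$ over $\mathbb K$. Clearing denominators in its minimal polynomial gives $A_0,\dots,A_m\in\mathcal A$ with
$$\sum_{j=0}^m\Phi(A_j)\,\omega^{j\gamma}=0,\qquad\Phi(A_0)\Phi(A_m)\ne0.$$
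By (6), there is $n_0$ such that $G_n=E_{(n_0+n)\gamma}$ satisfies

$$\sum_{j=0}^mA_jG_{n+j}=0\qquad(n\ge0). \tag{7}$$

Put $J=\det(G_{i+j})_{0\le i,j<m}\in\mathcal A$. By (7), the rule $\omega^{n\gamma}\mapsto\Phi(G_n)$ defines a $\mathbb K$-linear functional $\nu$ on the field $\mathbb K(\omega^\gamma)$. It is nonzero, because $\Phi(G_0)(1,\dots,1)>0$. On a field, the bilinear form $(\alpha,\beta)\mapsto\nu(\alpha\beta)$ is then nondegenerate. Its determinant in the power basis is $\Phi(J)$, so $\Phi(J)\ne0$.

Let $\Delta_1$ be the product of the elements $A_0A_mJ$ over all $\gamma\in2c+B$, and let $\Delta=\Delta_1\overline{\Delta_1}$. This matrix is real and $\Phi(\Delta)\neq0$.

Suppose $\chi(\Delta)\ne0$. The sequence $\chi(G_n)$ is nonzero because $\chi(J)\ne0$. It is not eventually zero, because $\chi(A_0)\ne0$ allows (7) to be solved backwards. If $\Phi(A)=0$, then $G_nA=0$ for large $n$ by (6), and hence $\chi(A)=0$. Thus $\chi$ defines a character of $\Phi(\mathcal A)[1/\Phi(\Delta)]$.

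All the monomials $\omega^{\pm\gamma}$ are integral over this ring, so $\mathbb C[\omega^{\pm1}][1/\Phi(\Delta)]$ is an integral extension of it. The lying-over theorem and the Nullstellensatz give a point $\omega$ with $\chi=\chi_\omega$. For every such point, $\omega^\gamma$ is a root of the nonzero polynomial $f(\xi)=\sum_j\chi(A_j)\xi^j$. There are therefore only finitely many such points.

For the last assertion, note that $\int|\chi(G_n)|^2d\pi(\chi)=1$. Hence $\sum_{n\ge1} n^{-2}|\chi(G_n)|^2<\infty$ for every $\gamma$ and $\pi$-almost every $\chi$. Take such a $\chi$ with $\chi(\Delta)\ne0$, and any $\omega$ with $\chi=\chi_\omega$.

The functional $\nu_\chi:\xi^n\mapsto\chi(G_n)$ on $\mathbb C[\xi]/(f)$ gives a nondegenerate bilinear form, since $\chi(J)\ne0$. Write $f=(\xi-\omega^\gamma)f_1$. Then
$$\nu_\chi(\xi^nf_1)=\omega^{n\gamma}\,\nu_\chi(f_1),$$
and nondegeneracy forces $\nu_\chi(f_1)\ne0$. The left side is $O(n)$, so $|\omega^\gamma|\le1$.

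Since $\chi$ is Hermitian, (3) shows that also $\chi=\chi_{1/\bar\omega}$. Thus $|\omega^\gamma|=1$ for every $\gamma$, and $\omega\in\mathbb T^d$. The compact set $\{\chi_\omega:\omega\in\mathbb T^d\}$ therefore contains $\pi$-almost every point of the relatively open set $\{\chi\in\Sigma_r:\chi(\Delta)\neq0\}$. Since $\operatorname{supp}\pi=\Sigma_r$, it contains every point of that set. $\square$

## 4 Characteristic kernels on commutative schemes

We now drop the assumption of finite generation.

**Theorem 9.** *For a commutative association scheme with finite valencies on a countable set $X$, the following are equivalent.*

*(i) A real-valued stationary kernel is characteristic if and only if $\operatorname{supp}\Lambda\supset\Sigma_r\setminus\{\mathbf 1\}$.*

*(ii) There is a set $\Sigma_0\subset\Sigma$ such that a real-valued stationary kernel is characteristic if and only if $\operatorname{supp}\Lambda\supset\Sigma_0$.*

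*(iii) $X$ is amenable.*

*(iv) $X$ has polynomial growth.*

*Proof.* For a window $S$, put $\mathcal T_S=\bigcup_rS^r$. The relation $\tau(u,v)\in\mathcal T_S$ divides $X$ into classes. Each class is a scheme generated by $S$, and all classes have the same intersection numbers. They therefore share an algebra $\mathcal A_S\subset\mathcal A$, a measure $\pi_S$ and its support $\Sigma_r^S$. An element of $\mathcal A_S$ has the same operator norm on each class as on $X$.

Apply Theorem 3 to one class. By part (b), $\delta\equiv1$ exactly when $\|M_S\|=1$. In that case we call $S$ *flat*. Amenability implies that every window is flat, and flatness of every window implies (iv). Since (iv) implies (iii), these three conditions are equivalent. Clearly (i) implies (ii).

*(iv) implies (i).* Sufficiency is Proposition 2. For necessity we use Dixmier's functional calculus [5], which was adapted to hypergroups in [15].

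Suppose $\chi_0\in\Sigma_r$ lies outside $Z=\operatorname{supp}\Lambda\cup\{\mathbf 1\}$. By the Stone–Weierstrass theorem, some $A=A^*\in\mathcal A$ has $\chi_0(A)=1$ and $|\chi(A)|\le1/2$ on $Z$. Choose a window $S$ containing the types that occur in $A$.

For real $\theta$, the row $o$ of $e^{i\theta A}$ has $\ell^2$ norm one. Its $\ell^1$ mass outside the ball of radius $r$ is at most $\sum_{j>r}(|\theta|\,\|A\|_1)^j/j!$. This is at most $1$ for $r=\lceil 6|\theta|\,\|A\|_1\rceil$. Consequently
$$\|e^{i\theta A}\|_1\le1+\operatorname{vol}_S(r)^{1/2},$$
which is polynomially bounded in $\theta$.

Take $g\in C_c^\infty(\mathbb R)$ with $g(1)=1$ and $g=0$ on $[-1/2,1/2]$, and write $g(t)=\int\hat g(\theta)e^{i\theta t}d\theta$. The integral
$$g(A)=\int\hat g(\theta)e^{i\theta A}d\theta$$
converges in $\mathcal A^1$, and $\chi(g(A))=g(\chi(A))$ on $\Sigma$. Its row $\mu=g(A)(o,\cdot)$ is nonzero and has sum zero. By (2), $\mathcal E_\mu(\phi)=0$. As the kernel is real, $\mathcal E_\mu(\phi)=\mathcal E_{\operatorname{Re}\mu}(\phi)+\mathcal E_{\operatorname{Im}\mu}(\phi)$. Hence the kernel is not characteristic.

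*(ii) implies that every window is flat.* Suppose $S$ is not flat, and let $\Phi,\delta,\Delta$ be given by Theorem 3. For $\zeta\in\mathbb C$, let $\delta^\zeta\in(\mathbb C^\times)^d$ be the point with $(\delta^\zeta)^b=\delta(b)^\zeta$.

Let $\omega\in\mathbb T^d$ and $|\operatorname{Re}\zeta|\le1/2$, and put $\alpha=1/2-\operatorname{Re}\zeta$. By (3) and Hölder's inequality,
$$|\chi_{\omega\delta^\zeta}(x)|\le\sum_{b\in\operatorname{supp}\sigma_x}\sigma_x(b)^{1-\alpha}\,\sigma_{x^*}(-b)^\alpha\le1\qquad(x\in\mathcal T_S).$$
It follows that, for any summable $\mu$ supported on one class,

$$\zeta\mapsto\mathcal E_\mu(\chi_{\omega\delta^\zeta})\ \text{ is holomorphic on }|\operatorname{Re}\zeta|<1/2. \tag{8}$$

Fix any $\chi_0\in\Sigma_r^S$ with $\chi_0(\Delta)\ne0$. Such points exist by Theorem 3(a). We construct a characteristic kernel whose spectrum omits every extension of $\chi_0$.

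For $U\subset\Sigma_r^S$ put $W_U=\{\omega\in\mathbb T^d:\chi_\omega\in U\}$. The set $W_{\{\chi_0,\bar\chi_0\}}$ is finite by Theorem 3(c). Since $\delta\not\equiv1$, it is disjoint from its translate by $\delta^{i\theta_0}$ for some real $\theta_0$. By compactness, $\{\chi_0,\bar\chi_0\}$ has a conjugation-invariant compact neighborhood $U$ such that $\chi(\Delta)\ne0$ on $U$ and
$$W_U\,\delta^{i\theta_0}\cap W_U=\emptyset.$$
Let $g\ge0$ be a conjugation-invariant continuous function on $\Sigma^S_r$ whose zero set is $U$. Define a real-valued kernel on $X$ by
$$d\Lambda(\chi)=g(\chi|_{\mathcal A_S})\,d\pi(\chi).$$

The function $g$ is a uniform limit of functions $\chi\mapsto\chi(A)$ with $A\in\mathcal A_S$, and $\int\chi(M_xA)\,d\pi=(M_xA)(o,o)$. Hence this kernel vanishes between distinct classes. On each class it has spectral measure $g\pi_S$.

Suppose a summable $\mu$ on one class has $\mathcal E_\mu(\phi)=0$. By Lemma 1, $\mathcal E_\mu$ vanishes on $\Sigma_r^S\setminus U$. Every point of $U$ is $\chi_\omega$ for some $\omega\in W_U$, by Theorem 3(c). For real $\theta$ near $\theta_0$, Theorem 3(a) gives $\chi_{\omega\delta^{i\theta}}\in\Sigma_r^S\setminus U$. The function in (8) thus vanishes on a segment, and hence at $\zeta=0$.

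So $\mathcal E_\mu=0$ on all of $\Sigma_r^S$, and $\|\mu\|_2^2=\int\mathcal E_\mu\,d\pi_S=0$. The kernel on $X$ is therefore characteristic. Its spectrum lies in $\Sigma_r$ and contains no extension of $\chi_0$.

As $\chi_0$ was arbitrary, (ii) forces
$$\Sigma_0\subset Z:=\{\chi\in\Sigma_r:\chi(\Delta)=0\}.$$
Take a conjugation-invariant measure with support $Z\cup\{\mathbf 1\}$. By (ii), its kernel is characteristic. On the other hand, let $\mu$ be the row $o$ of $\Delta(I-M_S)$. It is real and has sum zero. It is nonzero because $\Phi(\Delta)\,\Phi(I-M_S)\ne0$. By (2), $\mathcal E_\mu$ vanishes on $Z\cup\{\mathbf 1\}$. This contradicts Lemma 1. $\square$

**Example 1.** *Abelian groups and their orbit schemes.* On a countable Abelian group, take $\tau(u,v)=v-u$. Then $\Sigma_r$ is the dual group, and (i) is the countable discrete case of [6, Theorem 8]. One may also take $\tau(u,v)$ to be the orbit of $v-u$ under a group of automorphisms with finite orbits. These schemes have polynomial growth, so (i) holds.

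**Example 2.** *Regular trees.* On the tree of degree $q+1\ge3$, let $\tau$ be the distance. Here $d=1$, $\sigma_1(1)=q/(q+1)$, $\sigma_1(-1)=1/(q+1)$ and $\delta(1)=q$. We recover the classical formula
$$\Phi(M_1)(\omega)=\frac{\sqrt q}{q+1}\,(\omega+\omega^{-1}).$$
The set $\Sigma_r$ is an interval traced by the single curve $\theta\mapsto\chi_{q^{i\theta}}$. By (8), any kernel whose spectrum contains a nontrivial subinterval of $\Sigma_r$ is characteristic.

**Example 3.** *Triangle buildings.* The vertices of a thick locally finite building of type $\tilde A_2$ form a commutative scheme under vector distance [9]. No transitive automorphism group is required. These schemes have exponential growth, so no fixed set of frequencies describes their characteristic kernels.

## 5 Conclusions

On commutative association schemes with finite valencies, the support criterion for real-valued characteristic kernels holds exactly in the amenable case. The reason is an alternative forced by the axioms alone. Each finitely generated part of the scheme has a lattice at infinity and a character $\delta$ measuring the growth of spheres along it. If all these characters are trivial, every spectral gap away from the constant function hides a pair of distinct probabilities. If one is nontrivial, analytic continuation recovers the information in some gaps.

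We have not given a necessary and sufficient condition for an individual kernel on a non-amenable scheme to be characteristic. Theorem 9 shows that it cannot consist in containing a fixed set of frequencies. We have also not treated continuous analogues of schemes, since our construction of the lattice uses finite valencies.
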